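# A Short Proof of Schoenberg's Theorem on Graduation by Spline Functions

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—** This note gives a short proof of the main theorem of Schoenberg's paper on graduation.[1] For data at $n$ distinct points and $1\le m<n$, the theorem asserts that the sum of squared errors, plus a positive multiple of the integral of the squared $m$th derivative, has exactly one minimizer, and that this minimizer is a natural spline of degree $2m-1$. The problem is a continuous analogue of Whittaker's method of smoothing.[2] Schoenberg announced the result without proof, and later proofs proceed through spline interpolation, a linear system, or Hilbert space theory.

We minimize among the splines only, which is an ordinary least squares problem. By Taylor's formula, the first variation at this best spline is represented by another spline. Testing the first variation against that spline shows that it vanishes identically, so the best spline is the best function.

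The whole proof occupies sections 2 and 3. Sections 4 and 5, which it does not use, derive Schoenberg's two supplementary theorems. His closing remark on periodic data is not treated. Section 6 compares the argument with earlier ones.

**2. *Spline Functions and Peano's Kernel.*—** Throughout, $1\le m<n$, the points $x_1<\dots<x_n$ lie in a finite interval $I=[a,b]$, and $y_1,\dots,y_n$ are real numbers. Let $W$ be the space of real functions on $I$ with $f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L^2(I)$. Put

$$J(f,h)=\frac1{(m!)^2}\int_I f^{(m)}h^{(m)}\,dt,\qquad Jf=J(f,f),\qquad Ef=\sum_{\nu=1}^n\bigl(f(x_\nu)-y_\nu\bigr)^2 .$$

Write $\pi_k$ for the polynomials of degree at most $k$. The space $\mathcal S_m$ of *natural splines* consists of the functions in $C^{2m-2}(\mathbb R)$ that belong to $\pi_{2m-1}$ between consecutive knots $x_\nu$, and to $\pi_{m-1}$ on each of $(-\infty,x_1)$ and $(x_n,\infty)$. It contains $\pi_{m-1}$. It has finite dimension, since its members are made of $n+1$ polynomial pieces of bounded degree. We identify a spline with its restriction to $I$, which lies in $W$ and determines it.

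As usual, $z_+^k$ means $z^k$ for $z>0$ and $0$ otherwise. The following is Peano's classical representation of a linear functional,[3] in the case that we need.

LEMMA. *Suppose that $\sum r_\nu p(x_\nu)=0$ for all $p\in\pi_{m-1}$. Then the function*

$$\rho(x)=\frac{(-1)^m(m!)^2}{(2m-1)!}\sum_{\nu=1}^n r_\nu\,(x_\nu-x)_+^{2m-1}\tag{1}$$

*belongs to $\mathcal S_m$, and*

$$\sum_{\nu=1}^n r_\nu h(x_\nu)=J(\rho,h)\qquad(h\in W).\tag{2}$$

*Proof.* The function $\rho$ is of class $C^{2m-2}$, is piecewise in $\pi_{2m-1}$, and vanishes for $x>x_n$. Away from the knots,

$$\rho^{(m)}(t)=\frac{(m!)^2}{(m-1)!}\sum_{\nu=1}^n r_\nu\,(x_\nu-t)_+^{m-1}.$$

For $t<x_1$ this is zero, by the hypothesis applied to $p(x)=(x-t)^{m-1}$. Hence $\rho\in\mathcal S_m$. By Taylor's formula there is a $p\in\pi_{m-1}$ with

$$h(x_\nu)=p(x_\nu)+\frac1{(m-1)!}\int_I (x_\nu-t)_+^{m-1}h^{(m)}(t)\,dt\qquad(\nu=1,\dots,n).$$

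Multiplying by $r_\nu$ and summing gives (2). ∎

**3. *The Solution of the Graduation Problem.*—** We can now prove the main result.

THEOREM 1 (Schoenberg). *Let $1\le m<n$ and $\epsilon>0$. The functional $Ff=\epsilon Jf+Ef$ has exactly one minimizer $S(x,\epsilon)$ in $W$, and this minimizer belongs to $\mathcal S_m$.*

*Proof.* The quantity $Ff$ is the squared distance from $\bigl(\sqrt\epsilon\,f^{(m)}/m!,\ f(x_1),\dots,f(x_n)\bigr)$ to $(0,y_1,\dots,y_n)$ in $L^2(I)\times\mathbb R^n$. Since a finite-dimensional subspace contains a nearest point, some $S$ minimizes $F$ *within* $\mathcal S_m$. Put $r_\nu=S(x_\nu)-y_\nu$. For $h\in W$, expanding the squares gives

$$F(S+h)-FS=2Lh+\epsilon Jh+\sum h(x_\nu)^2,\qquad Lh=\epsilon J(S,h)+\sum r_\nu h(x_\nu).\tag{3}$$

By the choice of $S$, the first variation $L$ vanishes on $\mathcal S_m$.

In particular $L$ vanishes on $\pi_{m-1}$, and this is the hypothesis of the Lemma. Therefore

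$$Lh=J(\sigma,h)\quad\text{for all }h\in W,\qquad\text{where }\ \sigma=\epsilon S+\rho\in\mathcal S_m .$$

*Take $h=\sigma$.* Then $J\sigma=L\sigma=0$, so $\sigma^{(m)}=0$ almost everywhere, and $L$ vanishes on all of $W$.

Now (3) shows that $F(S+h)\ge FS$ for every $h\in W$. Equality requires $h$ to be a polynomial of degree less than $m$ with $n$ zeros, that is, $h=0$. ∎

**4. *Interpolation and the Two Limiting Cases.*—** The remaining theorems refer to the interpolating spline. Its existence and minimum property are classical,[4] and we include a proof from the Lemma.

PROPOSITION. *Exactly one $s\in\mathcal S_m$ satisfies $s(x_\nu)=y_\nu$ for all $\nu$. Every other $f\in W$ with these values has $Jf>Js$.*

*Proof.* Suppose that $\sum r_\nu g(x_\nu)=0$ for all $g\in\mathcal S_m$. The Lemma applies, and $h=\rho$ in (2) gives $J\rho=0$. Thus $\sum r_\nu h(x_\nu)=0$ for all $h\in W$, which forces $r=0$. The vectors $(g(x_1),\dots,g(x_n))$, $g\in\mathcal S_m$, therefore fill $\mathbb R^n$, and $s$ exists.

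Given such an $s$, choose the $r_\nu$ in (1) so that $\rho^{(2m-1)}$ and $s^{(2m-1)}$ have the same jumps. Then $s-\rho$ is a single polynomial. It equals $s$ for $x>x_n$, so it lies in $\pi_{m-1}$. Hence $\rho^{(m)}=s^{(m)}$, and $\sum r_\nu(x_\nu-t)^{m-1}=0$ for all $t<x_1$. The polynomials $(x-t)^{m-1}$ with $t<x_1$ span $\pi_{m-1}$, so the Lemma applies.

If $f\in W$ interpolates the data, (2) gives $J(s,f-s)=J(\rho,f-s)=0$, whence

$$Jf=Js+J(f-s).$$

The last term is positive unless $f=s$, as at the end of section 3. This proves the minimum property, and with it the uniqueness of $s$. ∎

Let $Q$ be the polynomial that minimizes $E$ in $\pi_{m-1}$.

THEOREM 2 (Schoenberg). *Uniformly on bounded intervals, $S(x,\epsilon)\to s(x)$ as $\epsilon\to0$, and $S(x,\epsilon)\to Q(x)$ as $\epsilon\to\infty$.*

*Proof.* By the Proposition, $\mathcal S_m$ has dimension $n$ and $\sum f(x_\nu)g(x_\nu)$ is an inner product on it. Following Demmler and Reinsch,[5] choose an orthonormal basis $\varphi_1,\dots,\varphi_n$ that diagonalizes $J$, and put $\lambda_j=J\varphi_j$. The null space of $J$ is $\pi_{m-1}$. We may thus suppose that $\varphi_1,\dots,\varphi_m$ span $\pi_{m-1}$, so that $\lambda_j=0$ for $j\le m$ and $\lambda_j>0$ for $j>m$.

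Write $s=\sum\beta_j\varphi_j$. For $f=\sum\alpha_j\varphi_j$ we have

$$Jf=\sum\lambda_j\alpha_j^2,\qquad Ef=\sum(\alpha_j-\beta_j)^2 .$$

Minimizing in each coordinate separately, we find

$$S(x,\epsilon)=\sum_{j=1}^n\frac{\beta_j}{1+\epsilon\lambda_j}\,\varphi_j(x),\qquad Q(x)=\sum_{j=1}^m\beta_j\varphi_j(x),\tag{4}$$

and both limits follow. ∎

Accordingly we set $S(x,0)=s(x)$ and $S(x,\infty)=Q(x)$.

**5. *Graduation under a Bound on the Roughness.*—** We now exclude data that lie on a polynomial of $\pi_{m-1}$. The conditions $EQ>0$ and $Js>0$ are equivalent, since each says that $\beta_j\ne0$ for some $j>m$.

THEOREM 3 (Schoenberg). *Assume $EQ>0$. For $0\le u\le Js$, the problem*

$$Ef=\text{minimum},\qquad f\in W,\quad Jf\le u,\tag{5}$$

*has exactly one solution $S_u$. It lies in $\mathcal S_m$ and satisfies $JS_u=u$. The families $S_u$ $(0\le u\le Js)$ and $S(\cdot,\epsilon)$ $(0\le\epsilon\le\infty)$ coincide. The function $\Phi(u)=ES_u$ is strictly decreasing, its graph is a smooth and strictly convex arc, and*

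$$\Phi(0)=EQ,\qquad\Phi'(0)=-\infty,\qquad\Phi(Js)=\Phi'(Js)=0.\tag{6}$$

*The parameters are related by $\epsilon=-\Phi'(u)$, and both $u$ and $\Phi(u)$ are rational functions of $\epsilon$.*

*Proof.* By (4), the values of $J$ and $E$ at $S(\cdot,\epsilon)$ are the rational functions

$$U(\epsilon)=\sum_{j>m}\frac{\lambda_j\beta_j^2}{(1+\epsilon\lambda_j)^2},\qquad V(\epsilon)=\sum_{j>m}\frac{\epsilon^2\lambda_j^2\beta_j^2}{(1+\epsilon\lambda_j)^2}.$$

For $0\le\epsilon<\infty$, differentiation gives

$$U'(\epsilon)=-2\sum_{j>m}\frac{\lambda_j^2\beta_j^2}{(1+\epsilon\lambda_j)^3}<0,\qquad V'(\epsilon)=-\epsilon\,U'(\epsilon).\tag{7}$$

Thus $U$ is a decreasing homeomorphism of $[0,\infty]$ onto $[0,Js]$.

Let $u=U(\epsilon)$ with $0<\epsilon<\infty$. If $Jf\le u$ and $f\ne S(\cdot,\epsilon)$, Theorem 1 gives

$$Ef\ \ge\ Ef+\epsilon Jf-\epsilon u\ >\ V(\epsilon).$$

Hence $S(\cdot,\epsilon)$ is the only solution of (5). For $u=0$ the constraint means $f\in\pi_{m-1}$, and the only solution is $Q$. For $u=Js$ the minimum is $0$, and by the Proposition only $s$ attains it.

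It follows that $\Phi=V\circ U^{-1}$ is continuous on $[0,Js]$. By (7) it is smooth on $(0,Js]$, with $\Phi'(u)=-\epsilon$. As $u$ increases, this derivative increases strictly from $-\infty$ to $0$. This gives the strict monotonicity, the strict convexity and (6), where $\Phi'(0)=-\infty$ follows from the mean value theorem.

Finally, the arc is smooth at $u=0$ as well. In the parameter $\tau=1/\epsilon$, both $U$ and $V$ are regular at $\tau=0$, and there $dV/d\tau=-2\sum_{j>m}\beta_j^2/\lambda_j\neq0$. ∎

**6. *A Comparison with Earlier Proofs.*—** The proofs of Theorem 1 known to me are of three kinds.

(i) One replaces each competitor by its interpolating spline and then minimizes over $\mathcal S_m$.[6] This is brief only because the Proposition of section 4 is proved first, or quoted.

(ii) One characterizes the solution by a square linear system linking the residuals to the jumps of $S^{(2m-1)}$.[7] This is the shortest elementary route that I know. It requires coordinates on the spline space, a count of equations and unknowns, and a proof that the system is nonsingular. A final expansion like (3) then verifies the minimum.

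(iii) One works in a Hilbert space.[8] Either the projection theorem supplies a minimizer, once completeness is established, or a representer theorem reduces the problem to a span of kernel functions.[9] In both cases the solution must afterwards be identified as a natural spline, end conditions included.

Section 3 shares the minimization over $\mathcal S_m$ with (i), the final expansion with (ii), and the use of a Peano kernel with (iii). None of these is new, and testing an equation against its own residual is a familiar device. The contribution is to combine them so that the single substitution $h=\sigma$ replaces the interpolation theorem of (i), the solvability argument of (ii), and the existence and identification steps of (iii). I have not met this arrangement in the literature.

The earlier proofs are not long, but each contains a stage that is absent here. In sections 2 and 3 we never need a basis of $\mathcal S_m$, its dimension, or a formula for its general member. We need only that it is a finite-dimensional space containing $\pi_{m-1}$ and the one function (1).

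---

[1] Schoenberg, I. J., "Spline functions and the problem of graduation," *Proc. Nat. Acad. Sci. USA*, **52**, 947–950 (1964). Our Theorems 1–3 carry the same numbers as his.

[2] Whittaker, E. T., *Proc. Edinburgh Math. Soc.*, **41**, 63–75 (1923).

[3] Peano, G., *Rend. Accad. Lincei* (5), **22**, 562–569 (1913). For splines as representers of linear functionals, see de Boor, C., and R. E. Lynch, *J. Math. Mech.*, **15**, 953–970 (1966).

[4] The cubic minimum property is due to Holladay, J. C., *Math. Tables Aids Comput.*, **11**, 233–243 (1957). For general $m$, see de Boor, C., *J. Math. Mech.*, **12**, 747–749 (1963), and Schoenberg, I. J., *Bull. Amer. Math. Soc.*, **70**, 143–148 (1964).

[5] Demmler, A., and C. Reinsch, "Oscillation matrices with spline smoothing," *Numer. Math.*, **24**, 375–382 (1975). The computations in this basis are standard.

[6] For the cubic case, see Green, P. J., and B. W. Silverman, *Nonparametric Regression and Generalized Linear Models* (Chapman and Hall, 1994), chap. 2.

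[7] For such systems, see Reinsch, C. H., *Numer. Math.*, **10**, 177–183 (1967), and Lyche, T., and L. L. Schumaker, *SIAM J. Numer. Anal.*, **10**, 1027–1038 (1973).

[8] Anselone, P. M., and P. J. Laurent, *Numer. Math.*, **12**, 66–82 (1968); de Boor, C., "Calculation of the smoothing spline with weighted roughness measure," *Math. Models Methods Appl. Sci.*, **11**, 33–41 (2001).

[9] Kimeldorf, G., and G. Wahba, *J. Math. Anal. Appl.*, **33**, 82–95 (1971). An exposition is Heckman, N., arXiv:1111.1915. A recent and much more general treatment is Unser, M., "Splines and Operators: Part II," arXiv:2610.14920 (2026).
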